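# On the optimal regret of collaborative linear bandits with personalized action sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative personalized linear bandits, $m$ agents each play $n$ rounds of a $d$-dimensional linear bandit. Their parameters are drawn from $\mathcal N(\mu,\sigma^2I)$ with $\mu$ unknown. The known three-regime regret law for this model gives every agent the same action set. A personalized service, however, usually offers each agent a short menu that reflects its tastes. This paper determines the minimax joint regret, up to logarithmic factors, when each agent has a menu of at most $k$ actions from a catalogue of polynomial size. Write $T=mn$ and $\kappa=\min\{k,d\}$. If menus are independent of the parameters, the regret is $\tilde\Theta(m+\min\{\sqrt{dT}+\sigma T,\ m\sqrt{\kappa n}\})$. If each menu may depend on its agent's parameter, the regret is
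$$\tilde\Theta\Big(m+\min\big\{\sqrt{dT}+\sigma^{1/2}(\kappa d)^{1/4}T^{3/4}+\sigma T,\ m\sqrt{\kappa n}\big\}\Big).$$
Selection thus creates a fourth regime and can cost a factor $\kappa^{1/4}$, even though the population is exactly Gaussian and the selection rule is known. The matching algorithm corrects a pooled regression with a limited number of unbiased checks.

## 1 Introduction

In a stochastic linear bandit, an agent repeatedly chooses a vector and observes its inner product with an unknown parameter, plus noise [16]. Agents with similar parameters can divide the cost of exploration among themselves.

Huang, Zhou, Yang and Diggavi [13] quantified this gain for a Gaussian population with unknown mean and spread $\sigma$. They found three regimes as the horizon grows. For a common finite action set, their upper bounds are $\sqrt{dmn}$, $\sigma mn$ and $m\sqrt{dn}$, up to logarithms and a start-up cost. On the unit ball each rate is larger by $\sqrt d$, and they prove matching lower bounds.

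Their formulation gives agent $i$ its own action set $\mathcal A_i$, but their algorithm and theorems take these sets to be equal. Unequal sets raise a new issue. A patient's treatment options, or the shortlist that a recommender retrieves for a user, are correlated with that person's parameter. The agents who are offered an action are then a biased sample of the population. We ask: **How much can collaboration reduce regret when the action sets are personalized too?**

We compare *fixed* menus, which are arbitrary but independent of the parameters, with *selected* menus, which may depend on them. Selection biases the reward of any one action by only $\tilde O(\sigma)$, and the regret already contains the term $\sigma mn$. One might therefore expect the two models to have the same rate. They do not, because many small biases can together conceal a large gap.

### Our Contributions

- **Regret Characterization.** We give upper and lower bounds that match up to logarithms in both models. Fixed menus preserve the three regimes. Selected menus add a fourth, in which regret grows as $(mn)^{3/4}$.
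- **Information-Theoretic Lower Bound.** We show that a known rule, choosing between just two versions of each action, suffices to force the new rate.
- **Optimal Algorithms.** Audited Phased Elimination attains the rate for selected menus without knowing the rule. A second algorithm attains the smaller rate for fixed menus.

### 1.1 Related Work

Agent-specific action sets with a shared parameter are studied in [14]. Hierarchical Thompson sampling [12] handles Gaussian populations, but assumes a known prior on $\mu$. Jin [15] studies action sets that adapt to the history in a single well-specified linear model. Two other lines of work are closer to our question.

Do, Nguyen-Tang and Arora [6] study heterogeneous contextual bandits whose parameters are close in Euclidean distance. Their regret bound is of order $d\sqrt T$ even for identical agents. The regime found here lies between $\sqrt{dT}$ and $d\sqrt T$, so their bound cannot detect it.

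One can also regard the agents as contexts in a linear bandit with misspecification $\varepsilon=\tilde O(\sigma)$. Up to logarithms, regression methods achieve $\sqrt{dT}+\varepsilon\sqrt d\,T$ [17, 20], $\sqrt{kdT}+\varepsilon\sqrt k\,T$ [10] and $d\sqrt T+\varepsilon\sqrt d\,T$ [9]. Agnostic policy methods [1, 8], applied to a net of greedy policies, achieve $\sqrt{kdT}+\varepsilon T$. At $k=d$ and $\varepsilon=\sqrt{d/T}$, all of these give $d\sqrt T$. Theorem 3 gives $d^{3/4}\sqrt T$, and our lower bound shows that this is optimal. Several of these methods allow action sets that change over time, whereas our menus are revealed at the start.

We credit the technical tools where we use them.

## 2 Problem Formulation

A *catalogue* $\mathcal A$ is a set of at most $K$ vectors in the unit ball $\mathcal B_2^d$. Agent $i\in[m]$ has parameter
$$\theta_i=\mu+u_i,\qquad u_i\sim\mathcal N(0,\sigma^2I).$$
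It receives a nonempty *menu* $\mathcal A_i\subseteq\mathcal A$ of size at most $k$, drawn from a *selection rule* $Q_i(\cdot\mid\theta_i)$. The pairs $(\theta_i,\mathcal A_i)$ are independent across agents. The menus are *fixed* if each $Q_i$ always returns the same set.

In round $t\in[n]$, the agents simultaneously choose $x_{i,t}\in\mathcal A_i$. Agent $i$ receives $y_{i,t}$, which is $\langle x_{i,t},\theta_i\rangle$ plus independent standard Gaussian noise. A policy sees all menus and all past observations. It knows $\mathcal A$, the rules $Q_i$, $\sigma$ and $n$, but not $\mu$.

**Definition 1 (Joint regret).** The joint pseudo-regret is
$$\hat R=\sum_{i=1}^m\sum_{t=1}^n\max_{x\in\mathcal A_i}\langle x-x_{i,t},\theta_i\rangle .$$
The joint Bayesian regret is $R(\mu)=\mathbb E\hat R$.

**Definition 2 (Minimax regret).** Let
$$\overline R_{\rm sel}=\sup_{\mathcal A,Q_1,\dots,Q_m}\ \inf_{\text{policies}}\ \sup_{\mu\in\mathcal B_2^d}R(\mu).$$
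Define $\overline R_{\rm fix}$ by restricting the first supremum to fixed menus. Thus $\overline R_{\rm fix}\le\overline R_{\rm sel}$.

Throughout, $d,k\ge2$, $K\ge\max\{k,d^2\}$, $n\ge d^2$ and $0\le\sigma\le1$.

**Notations.** We write $T=mn$ and $\kappa=\min\{k,d\}$. For a positive semidefinite matrix $H$, we write $H^\dagger$ for its pseudo-inverse and $\|x\|_H^2=x^\top Hx$. The letters $c,C$ denote positive universal constants. The standard normal density and distribution function are $\varphi$ and $\Phi$. For standard Gaussians $Z_1,\dots,Z_N$, not necessarily independent, we use
$$\mathbb P(Z_1>\sqrt{2t})\le e^{-t},\qquad \mathbb E\max_jZ_j\le\sqrt{2\log N},\qquad \mathbb E\max_jZ_j^2\le C\log(2N).$$

## 3 Main Results & Technical Overview

### 3.1 Algorithm Overview: Audited Phased Elimination

An *assignment* gives each agent one action from its menu. There are two natural ways to estimate its average reward.

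A regression on the pooled data evaluates all assignments at once with little noise. However, it can amplify the selection bias. Alternatively, each agent can evaluate its action from its own data, and we average over agents. This estimate is unbiased, but it is accurate simultaneously for only a limited number of assignments.

The bias of the regression lies in a known ellipsoid. When distance is measured by the effect on assignment values, this ellipsoid has a small net. We choose one assignment to *audit* for each net point and evaluate it without bias. Any parameter consistent with both the regression and the audits predicts every surviving assignment well.

### 3.2 Main Results: Minimax-optimal Regret Bounds

Define
$$\Psi_{\rm fix}=m+\min\{\sqrt{dT}+\sigma T,\ m\sqrt{\kappa n}\},$$
$$\Psi_{\rm sel}=m+\min\{\sqrt{dT}+\sigma^{1/2}(\kappa d)^{1/4}T^{3/4}+\sigma T,\ m\sqrt{\kappa n}\}.$$

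**Theorem 1 (Optimal regret with personalized menus).** For $\bullet\in\{{\rm fix},{\rm sel}\}$,
$$\frac{c\,\Psi_\bullet}{\log^2T}\le\overline R_\bullet\le C\,\Psi_\bullet\log(KT).$$

For $k\ge d$ and $d\le m\le dn$, the rates are as follows.

| Range of $\sigma^2mn$ | Fixed menus | Selected menus |
|---|---|---|
| $[0,\,1]$ | $\sqrt{dmn}$ | $\sqrt{dmn}$ |
| $[1,\,d]$ | $\sqrt{dmn}$ | $\sqrt{\sigma d}\,(mn)^{3/4}$ |
| $[d,\,d^2]$ | $\sigma mn$ | $\sqrt{\sigma d}\,(mn)^{3/4}$ |
| $[d^2,\,dm]$ | $\sigma mn$ | $\sigma mn$ |
| $[dm,\,\infty)$ | $m\sqrt{dn}$ | $m\sqrt{dn}$ |

**Regret Characterization.** With fixed menus, the finite-action rates of [13] remain attainable, and they are optimal. With selected menus, heterogeneity starts to matter at $n=1/(m\sigma^2)$, which is earlier by a factor $d$.

In general, the new term equals $\kappa^{1/4}$ times the geometric mean of $\sqrt{dT}$ and $\sigma T$. Hence $\Psi_{\rm sel}\le C\kappa^{1/4}\Psi_{\rm fix}$. For $d\le m\le dn$, the ratio has this order at $\sigma^2T=d$, the boundary of the data-scarce regime of [13].

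**Remark 1 (Scope).** The factor $\log K$ makes Theorem 1 a result about finite catalogues. It is sharp up to logarithms when $K$ is polynomial in $T$. The rates are worst cases over catalogues and rules, and a particular rule may help the agents. We do not claim that the algorithm for selected menus is computationally efficient.

## 4 Information-Theoretic Lower Bound

**Theorem 2 (Minimax lower bounds).** Let $\lambda=\log(100T)$. Then
$$\overline R_{\rm fix}\ge c\,\Psi_{\rm fix}/\lambda,\qquad \overline R_{\rm sel}\ge c\,\Psi_{\rm sel}/\lambda^2 .$$

We first explain the new term, ignoring logarithms. As in [5], split the agents into $L$ groups. Each group must find one good action among about $\kappa$. If its advantage is $\Delta$, this search is hard as long as $\Delta^2T\lesssim\kappa L$. Orthogonal actions need $\kappa$ dimensions per group, which gives only $\sqrt{dT}$.

Nearly orthogonal actions fit in $D\ll\kappa$ dimensions, as in the misspecification bounds of [7, 17]. The good action then leaks a signal of size $\Delta/\sqrt D$ into the others. Those papers erase the leak by changing the rewards. Here every agent's reward must remain exactly linear, with a Gaussian parameter.

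We erase the leak by selection. Each action has two versions, and choosing between them can shift its reward distribution by about $\sigma$. This permits $D\approx\Delta^2/\sigma^2$ and $L\approx d/D$. The condition $\Delta^2T\approx\kappa L$ then gives $\Delta^4\approx\sigma^2\kappa d/T$.

## 5 Proof of Theorem 2

In each construction we fix the catalogue and the rules, and bound the regret averaged over a prior on $\mu$.

### 5.1 Two lemmas

The first lemma is the standard argument of [1].

**Lemma 1.** Let $q\ge2$ and let $J$ be uniform on $[q]$. A learner makes $N$ adaptive pulls among $q$ arms with unit-variance Gaussian rewards, using any randomness independent of $J$. The base means are known and may depend on the pull index. If $J=a$, the mean of arm $a$ is raised by $\delta_a\in[0,\delta]$. If $\delta^2N\le q/4$, the expected number of pulls of arms other than $J$ is at least $N/4$.

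*Proof.* Let $N_a$ count the pulls of arm $a$. Let $\mathbb P_a$ be the law given $J=a$, and let $\mathbb P_0$ be the law with no arm raised. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\delta^2\mathbb E_0N_a/2$. Pinsker's inequality gives
$$\mathbb E_aN_a\le\mathbb E_0N_a+\tfrac12N\delta\sqrt{\mathbb E_0N_a}.$$
By Jensen's inequality, the average over $a$ is at most $N/q+\frac12N\delta\sqrt{N/q}\le3N/4$. ∎

Selection is a classical way to skew a Gaussian law [2]. We need it to imitate a translation while keeping the choice itself uniform.

**Lemma 2.** Let $\sigma>0$ and $|b|\le\sigma/\sqrt{20\lambda}$. Let $g_1,g_2$ be independent $\mathcal N(0,\sigma^2)$ variables. There is a randomized choice $j\in\{1,2\}$, depending on $(g_1,g_2,b)$, such that:

- $j$ is uniform and independent of $g_j$;
- the law of $g_j$ is within $4e^{-\lambda}$ of $\mathcal N(b,\sigma^2)$ in total variation.

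*Proof.* Let $\Lambda(z)=\exp(bz/\sigma^2-b^2/(2\sigma^2))$. Let $f$ be $\Lambda-1$ clipped to $[-\frac12,\frac12]$. Choose $j=1$ with probability
$$\tfrac12\big(1+f(g_1)-f(g_2)\big).$$
For either value of $j$, the joint density of $(j,g_j)$ relative to $\mathcal N(0,\sigma^2)$ is $\frac12(1+f-\mathbb Ef)$. Here and below, $\mathbb E$ refers to $\mathcal N(0,\sigma^2)$. This proves the first claim.

Put $r=f-(\Lambda-1)$, so that $\mathbb Er=\mathbb Ef$. The total variation distance is
$$\tfrac12\mathbb E|r-\mathbb Er|\le\mathbb E|r|\le\mathbb E\big[(1+\Lambda)\mathbf 1\{|\log\Lambda|>0.4\}\big].$$
The right side is the sum of the probabilities of $\{|\log\Lambda|>0.4\}$ under $\mathcal N(0,\sigma^2)$ and $\mathcal N(b,\sigma^2)$. Under either law, $\log\Lambda$ is Gaussian with variance at most $1/(20\lambda)$ and mean of magnitude at most $0.025$. Each probability is at most $2\exp(-10\lambda\cdot0.375^2)\le2e^{-\lambda}$. ∎

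### 5.2 Lower bound for fixed menus

**The first round.** Give every agent the menu $\{\pm e_1\}$, and let $\mu=\pm e_1$ with a fair sign. The first action has expected reward zero, while $\mathbb E|\langle e_1,\theta_i\rangle|\ge1$. Thus $\overline R_{\rm fix}\ge m$.

**The heterogeneity term.** Put $q=\kappa$. We show that
$$\overline R_{\rm fix}\ge\frac{sT}{96\sqrt\lambda},\qquad s=\min\Big\{\sigma,\ \frac16\sqrt{\frac{q}{\lambda n}}\Big\}.\tag{1}$$
We may assume $\sigma>0$. Take $\mu=0$ and the common menu $\{(s/\sigma)e_a:a\in[q]\}$. Fix an agent. Its mean rewards are $sZ_1,\dots,sZ_q$, where the $Z_a$ are independent standard Gaussians, independent of the other agents' parameters.

Generate $Z$ as follows. Draw $U$ from the law of the maximum of $q$ independent standard Gaussians. Given $U$, draw independent standard Gaussians $Z'_1,\dots,Z'_q$ conditioned to lie below $U$. Finally replace coordinate $J$ by $U$, where $J$ is uniform and independent of $(U,Z')$.

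Let $\gamma=1/(8\sqrt\lambda)$, and let $U'$ be the maximum of $q+1$ independent standard Gaussians. Then
$$\mathbb P\big(U-\max_aZ'_a\ge\gamma\big)=\int q\varphi(z)\frac{\Phi(z-\gamma)^q}{\Phi(z)}\,dz\ge\int q\varphi(z+\gamma)\Phi(z)^q\,dz=\frac q{q+1}\,\mathbb Ee^{-\gamma U'-\gamma^2/2}.$$
This is at least $1/2$, by Jensen's inequality and $\mathbb EU'\le\sqrt{2\lambda}$.

Each $Z'_a$ has the law of $Z_a$ given $J\ne a$, so its density is at most $2\varphi$. A union bound gives
$$\mathbb P\big(U-\min_aZ'_a>2\sqrt{2\lambda}\big)\le3qe^{-\lambda}\le0.03 .$$
With probability at least $1/3$, therefore, $\gamma\le U-Z'_a\le3\sqrt\lambda$ for every $a$.

Condition on such $(U,Z')$ and on the other agents' parameters. Lemma 1 applies with $N=n$ and $\delta=3s\sqrt\lambda$. Each pull of an arm other than $J$ costs at least $s\gamma$. The agent's expected regret is at least $s\gamma n/12$, and summing over agents proves (1).

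**The estimation term.** Keep $q=\kappa$, and put
$$L=\min\{m,\lfloor d/q\rfloor\},\qquad \Delta^2=\frac{qL}{8T}.$$
Then $\Delta T\ge\frac14\min\{\sqrt{dT},m\sqrt{\kappa n}\}$. Split the agents into $L$ groups of size at most $2m/L$. Give group $l$ its own $q$ basis vectors $e_{l,1},\dots,e_{l,q}$. Let $\mu=\Delta\sum_le_{l,J_l}$, with independent uniform $J_l$. Note that $\|\mu\|^2\le d/(8n)\le1$.

Apply Lemma 1 to each group, conditioning on all $u_i$ and on the other groups' indices. Comparing each pull with $e_{l,J_l}$ shows that the expected regret is at least
$$\Delta T/4-\sigma T\sqrt{2\log q}.$$
If $\sigma\le\Delta/(12\sqrt\lambda)$, this is at least $\Delta T/8$. Otherwise, (1) and $\Delta\le\sqrt{q/n}$ give $\overline R_{\rm fix}\ge c\Delta T/\lambda$.

The three bounds together give $\overline R_{\rm fix}\ge c\Psi_{\rm fix}/\lambda$.

### 5.3 Lower bound for selected menus

Put
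$$F=\min\big\{\sqrt{\kappa/n},\ \sigma^{1/2}(\kappa d/T)^{1/4}\big\},$$
so that $\Psi_{\rm sel}\le\Psi_{\rm fix}+FT$. If $F\le400\lambda\max\{\sigma,\sqrt{d/T}\}$, then $FT\le400\lambda\Psi_{\rm fix}$, and Section 5.2 proves the claim. Assume the opposite. Then $\sigma>0$, and $F^2\le\sigma\sqrt{\kappa d/T}$ gives
$$400\lambda\le\frac F\sigma\le\frac{\sqrt\kappa}{400\lambda}.\tag{2}$$

**Parameters.** Set
$$q=\lfloor\kappa/4\rfloor,\qquad\Delta=\frac F{20\sqrt\lambda},\qquad D=\Big\lceil\frac{\lambda F^2}{5\sigma^2}\Big\rceil,\qquad L=\min\Big\{m,\Big\lfloor\frac d{2D}\Big\rfloor\Big\}.$$
By (2), we have $q\ge\kappa/8\ge2$, $\Delta\ge20\sigma\sqrt\lambda$ and $D\le\lambda F^2/\sigma^2\le d/2$. We also have
$$\Delta^2T\le qL/4.\tag{3}$$
Indeed, if $L=m$, then $\Delta^2T\le\kappa m/400$. Otherwise $L\ge d/(4D)$, and $\Delta^2TD\le F^4T/(400\sigma^2)\le\kappa d/400$ gives $\Delta^2T\le\kappa L/100$.

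**Catalogue.** Since $LD+2q\le d$, we can reserve $L$ disjoint blocks of $D$ coordinates, and $2q$ further basis vectors $e_{a,j}$ with $a\in[q]$ and $j\in\{1,2\}$. In block $l$, choose unit vectors $v_{l,1},\dots,v_{l,q}$ with
$$|\langle v_{l,a},v_{l,a'}\rangle|\le\tau:=\frac{\sigma}{\Delta\sqrt{20\lambda}}\le\frac12\qquad(a\ne a').$$
Such vectors exist because $D\tau^2\ge4\lambda$. By Hoeffding's inequality, normalized random sign vectors fail with probability at most $q^2e^{-2\lambda}<1$.

The catalogue consists of the $2qL\le d^2$ unit vectors
$$x_{l,a,j}=(v_{l,a}+e_{a,j})/\sqrt2 .$$
Let $\mu=\Delta\sum_lv_{l,J_l}$, with $J_l$ independent and uniform on $[q]$. Then $\|\mu\|^2=\Delta^2L\le\kappa d/n\le1$.

**Selection rule.** Split the agents into $L$ groups of size at most $2m/L$. For agent $i$ in group $l$, the rule computes
$$\hat a=\arg\max_a\langle v_{l,a},\theta_i\rangle,\qquad b_a=-\Delta\langle v_{l,a},v_{l,\hat a}\rangle\,\mathbf 1\{a\ne\hat a\}.$$
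For each $a$, it applies Lemma 2 with shift $b_a$ to the pair $\langle e_{a,1},\theta_i\rangle,\langle e_{a,2},\theta_i\rangle$, using independent coins. Call the result $j_{i,a}$. The menu is $\{x_{l,a,j_{i,a}}:a\in[q]\}$. The rule uses only $\theta_i$ and its coins, so it is the same for every $\mu$.

**Coupling.** Consider an *oracle rule* that uses the same coins but replaces $\hat a$ by $J_l$. Condition on $J=(J_l)_l$ and on the block coordinates of all $u_i$. The remaining coordinates are independent $\mathcal N(0,\sigma^2)$ variables. By Lemma 2, the oracle's choices $j_{i,a}$ are independent and uniform.

By maximal coupling, we can also construct independent variables $\xi_{i,a}\sim\mathcal N(0,\sigma^2)$, independent of $J$, of the block coordinates and of the oracle's choices, such that each identity
$$\langle e_{a,j_{i,a}},\theta_i\rangle=-\Delta\langle v_{l,a},v_{l,J_l}\rangle\mathbf 1\{a\ne J_l\}+\xi_{i,a}\tag{4}$$
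fails with probability at most $4e^{-\lambda}$.

Let $\mathcal G$ be the event that, for every $i$ and $a$, identity (4) holds and both $|\xi_{i,a}|$ and $|\langle v_{l,a},u_i\rangle|$ are at most $\Delta/8$. Since $\Delta/8\ge\sigma\sqrt{2\lambda}$,
$$\mathbb P(\mathcal G^c)\le8mqe^{-\lambda}\le0.08 .$$

On $\mathcal G$, the score $\langle v_{l,a},\theta_i\rangle$ is at least $7\Delta/8$ for $a=J_l$ and at most $5\Delta/8$ otherwise. The actual rule therefore agrees with the oracle rule. By (4), the mean reward of agent $i$'s $a$-th action is
$$\frac1{\sqrt2}\Big(\Delta\mathbf 1\{a=J_l\}+\langle v_{l,a},u_i\rangle+\xi_{i,a}\Big).\tag{5}$$

**Regret.** Run the policy in an ideal experiment that always has the oracle's menus and the means (5). Use the same reward noise and policy randomness as in the actual experiment. The two runs coincide on $\mathcal G$.

In the ideal experiment, the menus and the last two terms of (5) are jointly independent of $J$. Condition on them and on the other groups' indices. By (3), Lemma 1 applies to each group with $\delta=\Delta/\sqrt2$ and $N\le2T/L$. The expected total number of pulls with $a\ne J_l$ is thus at least $T/4$. The event $\mathcal G^c$ accounts for at most $0.08T$ of this expectation.

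On $\mathcal G$, each such pull costs at least $\Delta/(2\sqrt2)$. Since pseudo-regret is nonnegative,
$$\overline R_{\rm sel}\ge\frac{0.17\,\Delta T}{2\sqrt2}\ge\frac{cFT}{\sqrt\lambda}.$$
Together with Section 5.2, this proves Theorem 2. ∎

## 6 Algorithms: Audited and Random-Effects Phased Elimination

### 6.1 Selected menus

For an assignment $\pi=(\pi_1,\dots,\pi_m)\in\prod_i\mathcal A_i$, write
$$\bar x_\pi=\frac1m\sum_i\pi_i,\qquad r(\pi)=\frac1m\sum_i\langle\pi_i,\theta_i\rangle .$$
Averaging actions over contexts is the device of [11], and eliminating whole assignments follows [8]. A set $\mathcal S$ of assignments defines the seminorm
$$\|w\|_{\mathcal S}=\max_{\pi\in\mathcal S}|\langle\bar x_\pi,w\rangle|.$$

We estimate means with a Catoni-type estimator [4], used with experimental design as in [3]. Let $\psi$ denote clipping to $[-1,1]$, and define
$$\mathrm{CM}_{v,h}(Z_1,\dots,Z_M)=\frac1{\eta M}\sum_j\psi(\eta Z_j),\qquad\eta=\sqrt{h/(vM)}.$$

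**Algorithm 1: Audited Phased Elimination (A-PE).** The inputs are the menus, $\varepsilon>0$ and $B\ge1$. Set $h=\log(6kT^2)$ and $\mathcal S=\prod_i\mathcal A_i$. Run phases $\ell=0,1,\dots$, stopping after round $n$. In phase $\ell$, put $M=m2^\ell$ and
$$\alpha=2B\sqrt{\frac{2dh}M},\qquad\rho^2=32B\varepsilon\sqrt{\frac{\kappa dh}M},\qquad h'=h+\frac{128\varepsilon^2dh}{\rho^2},\qquad\Gamma=2\varepsilon+6\alpha+4\rho .$$

1. **Design.** Let $E_i=\operatorname{span}\{\pi_i:\pi\in\mathcal S\}$ and $E=\sum_iE_i$. For a distribution $p$ on $\mathcal S$, let $V_i=\mathbb E_p[\pi_i\pi_i^\top]$ and $H=\frac1m\sum_iV_i$. Choose $p$ to maximize
$$\frac1d\log\det(H|_E)+\frac1{m\kappa}\sum_i\log\det(V_i|_{E_i}).$$
2. **Choose audits.** Take a maximal subset $\mathcal W$ of $\{w\in E:\|w\|_H\le2\varepsilon\}$ whose pairwise $\|\cdot\|_{\mathcal S}$-distances exceed $\rho$. For each $w\in\mathcal W$, choose $\pi^w\in\mathcal S$ with $|\langle\bar x_{\pi^w},w\rangle|=\|w\|_{\mathcal S}$.
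3. **Play.** For $2^\ell$ rounds, each agent independently draws its action from its marginal under $p$.
4. **Estimate.** For each nonzero action $x$ used by an assignment in $\mathcal S$, and for each audit $\pi$, compute from this phase's $M$ observations
$$\hat f(x)=\mathrm{CM}_{B^2\|x\|^2_{H^\dagger},\,h}\big((x^\top H^\dagger x_{i,t}\,y_{i,t})_{i,t}\big),\qquad\hat r(\pi)=\mathrm{CM}_{2\kappa B^2,\,h'}\big((\pi_i^\top V_i^\dagger x_{i,t}\,y_{i,t})_{i,t}\big).$$
5. **Fit.** Find $z,\hat\mu\in E$ such that, for all these $x$ and $\pi$,
$$|\langle x,z\rangle-\hat f(x)|\le2B\|x\|_{H^\dagger}\sqrt{h/M},\qquad\|\hat\mu-z\|_H\le\varepsilon,\qquad|\langle\bar x_\pi,\hat\mu\rangle-\hat r(\pi)|\le\varepsilon+\alpha+\rho.\tag{6}$$
6. **Eliminate.** If (6) is feasible, remove each $\pi$ with $\max_{\pi'\in\mathcal S}\langle\bar x_{\pi'}-\bar x_\pi,\hat\mu\rangle>2\Gamma$.

The guarantee needs no distributional assumption on the parameters.

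**Theorem 3.** Fix the menus and the parameters. Suppose that for some $\mu\in\mathbb R^d$, every $i$ and every $x\in\mathcal A_i$,
$$|\langle x,\theta_i-\mu\rangle|\le\varepsilon,\qquad1+\langle x,\theta_i\rangle^2\le B^2 .$$
Then A-PE satisfies
$$\mathbb E\hat R\le C\Big(Bm+B\sqrt{dhT}+\sqrt{B\varepsilon}\,(\kappa dh)^{1/4}T^{3/4}+\varepsilon T\Big).$$

### 6.2 Fixed menus

Even with fixed menus, elimination makes the surviving actions depend on the $u_i$. The algorithm thus creates a selection bias of its own. We account for it exactly by tracking the posterior of each $\theta_i$ as a function of $\mu$. Within a phase we use maximum-variance sampling as in [19], and a fixed-design confidence argument as in [21].

Let $\beta=\sqrt{2\log(2KT^3)}$.

**Algorithm 2: Random-Effects Phased Elimination (RE-PE).** Start with $S_i=\mathcal A_i$. Run phases $\ell=0,1,\dots$ of $2^\ell$ rounds each, stopping after round $n$.

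1. **Working model.** Summing over all earlier rounds, set
$$P_i=\Big(I+\sigma^2\sum_tx_{i,t}x_{i,t}^\top\Big)^{-1},\qquad a_i=\sigma^2P_i\sum_tx_{i,t}y_{i,t}.$$
For this phase, use the model $\theta_i=a_i+P_i\nu+\xi_i$. Here $\nu\sim\mathcal N(0,I)$ and the $\xi_i\sim\mathcal N(0,\sigma^2P_i)$ are independent.
2. **Schedule.** Go through the phase's (round, agent) pairs in order. For agent $i$, choose $x\in S_i$ to maximize the working variance of $\langle x,\theta_i\rangle$ given the pulls already scheduled. This variance does not depend on the rewards, so the schedule is determined in advance.
3. **Play and estimate.** Execute the schedule. Let $\hat f_i(x)$ be the working posterior mean of $\langle x,\theta_i\rangle$. Let $s_i^2$ be its largest working posterior variance over $x\in S_i$.
4. **Eliminate.** Remove $x$ from $S_i$ if $\hat f_i(x)<\max_{x'\in S_i}\hat f_i(x')-2(1+\beta)s_i$.

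**Theorem 4.** For fixed menus and every $\mu\in\mathcal B_2^d$, RE-PE satisfies
$$R(\mu)\le C\beta\big(m+\sqrt{dT\log T}+\sigma T\big).$$

## 7 Regret Analysis

### 7.1 Proof of Theorem 3

Fix a phase and condition on the past. The first lemma is a Kiefer–Wolfowitz argument that controls pooled and individual variances together.

**Lemma 3.** Every $\pi\in\mathcal S$ satisfies
$$\frac1m\sum_i\|\pi_i\|^2_{H^\dagger}\le2d,\qquad\frac1m\sum_i\|\pi_i\|^2_{V_i^\dagger}\le2\kappa .$$

*Proof.* The design objective is upper semicontinuous, and it is finite at the uniform distribution. A maximizer therefore exists, and its matrices are invertible on $E$ and the $E_i$. The derivative towards the point mass at $\pi$ is nonpositive, so
$$\frac1{dm}\sum_i\|\pi_i\|^2_{H^\dagger}+\frac1{m\kappa}\sum_i\|\pi_i\|^2_{V_i^\dagger}\le\frac{\dim E}d+\frac1{m\kappa}\sum_i\dim E_i\le2 .\qquad∎$$

**Lemma 4.** The audit set satisfies $|\mathcal W|\le2e^{h'-h}$.

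*Proof.* We use the Gaussian-measure proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [18, Section 3.3]. Let $g\sim\mathcal N(0,H^\dagger)$. At most $mk$ nonzero actions $x$ occur in $\mathcal S$. By Lemma 3,
$$\mathbb E\|g\|_{\mathcal S}\le\sqrt{2d}\;\mathbb E\max_x\frac{|\langle x,g\rangle|}{\|x\|_{H^\dagger}}\le2\sqrt{dh}.$$
Put $\tau=\rho/(8\sqrt{dh})$ and $\mathcal K=\{w\in E:\|w\|_{\mathcal S}\le\rho/2\}$. Markov's inequality gives $\mathbb P(\tau g\in\mathcal K)\ge1/2$. Since $\mathcal K$ is symmetric, a Gaussian change of measure and Jensen's inequality give
$$\mathbb P(\tau g\in w+\mathcal K)\ge\tfrac12e^{-\|w\|_H^2/(2\tau^2)}\ge\tfrac12e^{-128\varepsilon^2dh/\rho^2}\qquad(w\in\mathcal W).$$
The sets $w+\mathcal K$ are disjoint, which proves the claim. ∎

**Lemma 5.** Let $Z_1,\dots,Z_M$ be independent, with $\frac1M\sum_j\mathbb EZ_j^2\le v$. With probability at least $1-2e^{-h}$,
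$$\Big|\mathrm{CM}_{v,h}(Z)-\frac1M\sum_j\mathbb EZ_j\Big|\le2\sqrt{vh/M}.$$

*Proof.* For all real $z$, we have $e^{\pm\psi(z)}\le1\pm z+z^2$. Hence
$$\mathbb E\exp\Big(\pm\sum_j\big(\psi(\eta Z_j)-\eta\mathbb EZ_j\big)\Big)\le e^{\eta^2Mv}=e^h.$$
Markov's inequality bounds the deviation by $2h/(\eta M)=2\sqrt{vh/M}$ with the stated probability. ∎

**Lemma 6.** With probability at least $1-m/T^2$, system (6) is feasible and every solution satisfies $\|\hat\mu-\mu\|_{\mathcal S}\le\Gamma$.

*Proof.* Projecting $\mu$ onto $E$ changes none of the relevant inner products, so assume $\mu\in E$. Define the target of the pooled regression,
$$\bar\mu=H^\dagger\frac1m\sum_iV_i\theta_i .$$
For any $w\in E$, the Cauchy–Schwarz inequality gives
$$w^\top H(\bar\mu-\mu)=\frac1m\sum_i\mathbb E_p\big[\langle w,\pi_i\rangle\langle\pi_i,\theta_i-\mu\rangle\big]\le\varepsilon\|w\|_H .$$
Thus $\|\bar\mu-\mu\|_H\le\varepsilon$.

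*Feasibility.* The variables defining $\hat f(x)$ have average mean $\langle x,\bar\mu\rangle$ and average second moment at most $B^2\|x\|_{H^\dagger}^2$. Those defining $\hat r(\pi)$ have average mean $r(\pi)$, because $\pi_i\in E_i$. By Lemma 3, their average second moment is at most $2\kappa B^2$.

The audits were chosen before the phase's data. By Lemmas 4 and 5, with probability at least $1-(2mk+4)e^{-h}\ge1-m/T^2$, all the estimates satisfy
$$|\hat f(x)-\langle x,\bar\mu\rangle|\le2B\|x\|_{H^\dagger}\sqrt{h/M},$$
$$|\hat r(\pi)-r(\pi)|\le2B\sqrt{\frac{2\kappa h'}M}\le\alpha+\frac{32B\varepsilon}\rho\sqrt{\frac{\kappa dh}M}=\alpha+\rho .$$
Since $|r(\pi)-\langle\bar x_\pi,\mu\rangle|\le\varepsilon$, the pair $(\bar\mu,\mu)$ solves (6).

*Accuracy.* This step is a minimum-distance argument in the manner of Yatracos [22]. Let $(z,\hat\mu)$ be any solution, and put $e=\hat\mu-\mu$. The first constraint and Lemma 3 give $\|z-\bar\mu\|_{\mathcal S}\le2\alpha$. The second gives $\|e-(z-\bar\mu)\|_H\le2\varepsilon$. By maximality of $\mathcal W$, some $w\in\mathcal W$ therefore satisfies
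$$\|e-w\|_{\mathcal S}\le2\alpha+\rho .$$
The third constraint, applied to both solutions, gives $|\langle\bar x_{\pi^w},e\rangle|\le2(\varepsilon+\alpha+\rho)$. Since $\pi^w$ attains $\|w\|_{\mathcal S}$,
$$\|e\|_{\mathcal S}\le|\langle\bar x_{\pi^w},w\rangle|+2\alpha+\rho\le|\langle\bar x_{\pi^w},e\rangle|+4\alpha+2\rho\le\Gamma .\qquad∎$$

We now sum the regret. Let $\pi^\circ$ maximize $\langle\bar x_\pi,\mu\rangle$ over all assignments. Suppose that the conclusion of Lemma 6 holds through phase $\ell$. Then $\pi^\circ$ survives, and every survivor $\pi$ satisfies $\langle\bar x_{\pi^\circ}-\bar x_\pi,\mu\rangle\le4\Gamma_\ell$. Consequently
$$\max_{\pi'\in\prod_i\mathcal A_i}r(\pi')-r(\pi)\le4\Gamma_\ell+2\varepsilon .$$

Expected reward depends only on the marginals of $p$. The conditional expected regret of phase $\ell+1$ is therefore at most
$$2M_\ell(4\Gamma_\ell+2\varepsilon)\le C\Big(\varepsilon M_\ell+B\sqrt{dhM_\ell}+\sqrt{B\varepsilon}\,(\kappa dh)^{1/4}M_\ell^{3/4}\Big).$$
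Over completed phases, the $M_\ell$ double and are at most $T$, so these terms sum to the claimed order. Phase $0$ costs at most $2Bm$. Lemma 6 fails in some phase with probability at most $1/T$, which contributes at most $2B$. ∎

### 7.2 Proof of Theorem 4

We first record a bound that holds in both models. Let $W=\max_{i\in[m],\,x\in\mathcal A}|\langle x,\theta_i\rangle|$. Then $\mathbb EW^2\le C\beta^2$ and $\hat R\le2TW$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\hat R\,\mathbf 1_{\mathcal E}]\le C\beta\qquad\text{whenever }\mathbb P(\mathcal E)\le T^{-2}.\tag{7}$$

**Confidence intervals.** Fix $\mu$ and condition on the history before a phase. Fixed menus and the policy's choices contribute no factor involving $\theta$ to the likelihood. By Gaussian conjugacy, the $\theta_i$ are conditionally independent with laws $\mathcal N(a_i+P_i\mu,\sigma^2P_i)$. The true conditional model is thus the working model with $\nu$ set to $\mu$.

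In the working model, the error $\hat f_i(x)-\langle x,\theta_i\rangle$ is centered and affine in $\nu$, the $\xi_j$ and the reward noise. We can write it as $\langle w,\nu\rangle+Z$, where $Z$ is a centered Gaussian independent of $\nu$. Its variance equals the posterior variance, so
$$\|w\|^2+\operatorname{Var}Z\le s_i^2 .$$
Set $\nu=\mu$ and use $\|\mu\|\le1$. The error then has magnitude at most $(1+\beta)s_i$, except with probability $2e^{-\beta^2/2}$. A union bound over phases, agents and actions gives total failure probability at most $T^{-2}$.

**Widths.** Let $v_1,\dots,v_M$ be the working variances of the phase's $M=m2^\ell$ pulls when they are scheduled. The working covariance of their rewards is $I+G_1+G_2$. The matrix $G_1$ comes from $\nu$, and has rank at most $d$ and trace at most $M$. The matrix $G_2$ comes from the $\xi_i$, and has trace at most $\sigma^2M$. Successive conditioning and concavity of $\log\det$ give
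$$\sum_j\log(1+v_j)=\log\det(I+G_1+G_2)\le\log\det(I+G_1)+\operatorname{tr}G_2\le d\log(1+M)+\sigma^2M .$$
Since $v_j\le2$, we have $v_j\le2\log(1+v_j)$. Variances decrease under conditioning, so the greedy rule makes $s_i^2$ at most every $v_j$ belonging to agent $i$. Therefore
$$\frac1m\sum_is_i^2\le\frac1M\sum_jv_j\le\frac{2d\log(1+M)}M+2\sigma^2 .$$

**Regret.** When all confidence intervals hold, each agent's best action survives. Every survivor of agent $i$ has gap at most $4(1+\beta)s_i$. The next phase thus costs at most
$$C\beta\big(\sqrt{dM\log(1+M)}+\sigma M\big).$$
Sum over phases, add $2m\,\mathbb EW$ for the first round, and apply (7) to the failure event. ∎

### 7.3 Proof of Theorem 1

The lower bounds follow from Theorem 2. For the upper bounds, with probability at least $1-T^{-2}$,
$$|\langle x,u_i\rangle|\le\sigma\beta\qquad\text{for all }i\in[m]\text{ and }x\in\mathcal A .$$
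This event concerns the whole catalogue, so its probability is unaffected by selection. Its complement is handled by (7). On the event, condition on the parameters and menus, and take $B=2+\beta$.

First, run A-PE jointly with $\varepsilon=\sigma\beta+1/T$. Theorem 3 bounds its regret by
$$C\log(KT)\big(m+\sqrt{dT}+\sigma^{1/2}(\kappa d)^{1/4}T^{3/4}+\sigma T\big).$$

Second, let each agent run A-PE alone in the span of its menu, with $\varepsilon=1/n$. This span has dimension at most $\kappa$, and Theorem 3 applies with $\mu=\theta_i$. The total regret is at most $C\log(KT)\,m\sqrt{\kappa n}$.

Both bounds depend only on known quantities. Choosing the policy with the smaller bound proves the result for selected menus. For fixed menus, replace the first policy by RE-PE and use Theorem 4. ∎

## 8 Conclusion

We determined, up to logarithms, the minimax regret of collaborative linear bandits with personalized finite menus. Menus that merely differ across agents preserve the three known regimes. Menus selected from the agents' parameters create a fourth regime and cost up to a factor $\min\{k,d\}^{1/4}$. We have not determined whether the new rate is attainable without knowing $\sigma$. It would also be useful to know how the rate changes when a menu can carry only a limited amount of information about its agent.
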